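# Detrending Moving Average clusters: a proof of the scaling law for long-range correlated linear series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A series $y(i)$ with Hurst exponent $H$ and its moving average $\tilde y_n(i)$ enclose a sequence of clusters. The fraction of clusters with duration $\ell$ has been predicted to scale as $\ell^{-(2-H)}F(\ell/n)$. We prove this as a local limit theorem, for all $0<H<1$, any reference point of the window, and $1\ll\ell\le Kn$ with $K$ fixed. The proof covers sampled fractional Brownian motion and, more generally, linear series with regular power-law coefficients and i.i.d. noise having all moments. The noise is otherwise arbitrary, except that Cramér's condition is assumed at $H=1/2$. The function $F$ is universal and strictly positive, and it obeys a sum rule fixed by the prefactor $C_H$ of the Detrending Moving Average variance. For the same series we obtain the first-return law $\ell^{H-2}$ for excursions above a uniformly distributed level, with its exact constant, and the power-law tail of the cluster areas below the scale $n^{1+H}$.

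## I. INTRODUCTION

Long-range correlated signals occur in finance, genomics, physiology and geophysics, and their Hurst exponent $H$ is often measured by the Detrending Moving Average (DMA) algorithm [1]. Arianos and Carbone [2] calculated the variance of a fractional Brownian path around its moving average. For a window of length $n$ with reference point $\theta\in[0,1]$, they found

$$\sigma^2_{DMA}\sim C_Hn^{2H},\qquad C_H=\frac{(1-\theta)^{2H+1}+\theta^{2H+1}}{2H+1}-\frac1{2(H+1)(2H+1)}.\tag{1}$$

Second-order relations of this kind are now well understood [3].

A finer law is believed to underlie Eq. (1). The intersections of the series with its moving average cut it into clusters. On the basis of scaling arguments and simulations, Carbone, Castelli and Stanley [4,5] proposed that durations $\ell$ and areas $S$ are distributed as

$$P_n(\ell)\propto\ell^{-(2-H)}F(\ell/n),\qquad P_n(S)\propto S^{-2/(1+H)}.\tag{2}$$

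The first relation is the basis of the cluster entropy [5,6]. For $n=\infty$ it reduces to the first-return law proposed by Ding and Yang [7].

The rigorous results for correlated series that are known to us concern tails. Molchan [8] proved that fractional Brownian motion stays below 1 until time $T$ with probability $T^{H-1+o(1)}$. Exact asymptotics were obtained by Mönch [9] for $H<1/2$ and by Hashorva and Novikov [10] for all $H$. Aurzada, Guillotin-Plantard and Pène [11] related such tails for discrete series to the expected maximum and range. In continuous time, self-similarity determines the intensity of long excursions on the local-time scale [12].

These results do not give the probability that a discrete excursion lasts *exactly* $\ell$ steps. A tail probability is monotone and can be recovered from its sums, whereas a point probability may oscillate. For independent steps, local results come from the Wiener–Hopf factorization [13], which is not available for correlated steps or in the presence of the moving average.

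In this work we prove the duration law in Eq. (2) for $1\ll\ell\le Kn$, jointly with the area, for the linear series defined in Sec. II. The area law follows in cumulative form.

## II. METHOD

Fix $0<H<1$ and $0\le\theta\le1$. With $n_\theta=\lfloor(n-1)\theta\rfloor$, set

$$\tilde y_n(i)=\frac1n\sum_{j=-n_\theta}^{n-1-n_\theta}y(i-j),\qquad Z(i)=y(i)-\tilde y_n(i).\tag{3}$$

A *cluster* is a maximal run of sites with $Z>0$, or with $Z<0$. Its duration is its number of sites. Its area $S$ is the sum of $|Z(i)|$ over these sites.

Write $\nabla f(i)=f(i)-f(i-1)$. We consider series with $y(0)=0$ and increments

$$X_i=\nabla y(i)=\sum_{j\in\mathbb Z}a(i-j)\,\xi_j,\tag{4}$$

under the following assumptions.

* **(A1)** $|a(j)|\le C(1+|j|)^{H-3/2}$ and $|\nabla a(j)|\le C(1+|j|)^{H-5/2}$.
* **(A2)** $\mathbb E\,y(i)^2=i^{2H}(1+O(i^{-\kappa}))$ as $i\to\infty$, for some $\kappa>0$.
* **(A3)** The $\xi_j$ are i.i.d., with mean 0, variance 1 and all moments finite. If $H=1/2$, the function $\varphi(x)=\mathbb Ee^{\mathrm ix\xi_0}$ also satisfies Cramér's condition $\limsup_{|x|\to\infty}|\varphi(x)|<1$.

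By the usual dyadic decomposition, (A1) holds whenever the transfer function is smooth away from 0 and satisfies $|\hat a^{(r)}(\omega)|\le C_r|\omega|^{1/2-H-r}$ for all $r$. Sampled fractional Brownian motion is therefore included, with $\hat a$ the square root of the spectral density of its increments. After normalization, so are sums of fractional ARIMA series with memory parameter $H-1/2$. For $H\ne1/2$ the noise may be discrete, for instance $\xi_j=\pm1$.

Let $P_n(\ell,s)$ be the fraction of clusters with duration $\ell$ and area larger than $s\ell^{1+H}$, in the limit of an infinitely long series. By the ergodic theorem this limit exists almost surely and is deterministic. We put $P_n(\ell)=P_n(\ell,0)$.

Finally, let $B$ be a standard fractional Brownian motion, let $M_H=\mathbb E\max_{[0,1]}B$, and define

$$\zeta(t)=B(t)-\int_{-\theta}^{1-\theta}B(t-v)\,dv,\qquad\Psi(t)=\mathbb P(\zeta>0\text{ on }[0,t]).\tag{5}$$

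The process $\zeta$ is stationary and Gaussian, with variance $C_H$.

## III. DERIVATION OF THE SCALING RELATIONSHIP

**Theorem.** *Assume (A1)–(A3). There are a continuous function $F(t,s)$ on $[0,\infty)^2$, depending only on $H$ and $\theta$, and an exponent $\gamma\in(0,1)$, depending only on $H$ and $\kappa$, such that for every fixed $K$*

$$P_n(\ell,s)=\frac{2}{\mathbb E|X_1|}\,\ell^{H-2}\left[F(\ell/n,s)+O(\ell^{-\gamma})\right],\qquad\ell\to\infty,\tag{6}$$

*uniformly in $n\ge\ell/K$ and $s\ge0$. The function $F(t)=F(t,0)$ is strictly positive, $\Psi$ is $C^2$ on $(0,\infty)$, and*

$$F(t)=\sqrt{2\pi C_H}\;t^{2-H}\Psi''(t),\qquad F(0)=H(1-H)M_H,\qquad\int_0^\infty t^{H-1}F(t)\,dt=\sqrt{\frac{\pi C_H}2}.\tag{7}$$

**Corollary 1 (first returns).** *Under (A1)–(A3),*

$$\int_{\mathbb R}\mathbb P\Big(\max\{y(0),y(\ell+1)\}\le v<\min_{1\le i\le\ell}y(i)\Big)\,dv=H(1-H)M_H\,\ell^{H-2}\,(1+O(\ell^{-\gamma})).\tag{8}$$

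**Corollary 2 (areas).** *Under (A1)–(A3), if $S_0\to\infty$ and $S_0/n^{1+H}\to0$, the fraction of clusters with area larger than $S_0$ is asymptotic to*

$$\frac{2\Gamma_H}{\mathbb E|X_1|}\,S_0^{-\frac{1-H}{1+H}},\qquad\Gamma_H=\int_0^\infty u^{H-2}F(0,u^{-1-H})\,du\in(0,\infty).\tag{9}$$

The proof shows that the probability of a cluster changes little when its two ends are displaced, first vertically (Sec. III D) and then horizontally (Sec. III E). In both steps a small parabola is added to the path to dominate the errors. Averaging over the displacements produces a quantity coarse enough for a Gaussian approximation. The parabola is then removed by a Cameron–Martin shift, a device familiar from persistence problems [8,14].

Throughout, $m=\ell+1$ and $K\ge1$ is fixed. Positive constants $C,c$ never depend on $\ell,n,s$. An exponent written $c$ depends only on $H$ and $\kappa$. We write $O(\ell^{-\infty})$ for a quantity smaller than every power of $1/\ell$, and call an event *overwhelming* if its complement has such a probability. The Euclidean norm of a sequence is $\|f\|$, and $\Delta_hf=f(\cdot+h)-f$.

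### A. Kernel estimates

The Marcinkiewicz–Zygmund inequality gives, for all $p\ge2$,

$$\Big\|\sum_jf(j)\xi_j\Big\|_{L^p}\le C_p\|f\|.\tag{10}$$

Write $Z(i)=\sum_jk(i-j)\xi_j$. Then $\nabla k=a-\bar a$, where $\bar a$ is the kernel of $\nabla\tilde y_n(i)=[y(i+n_\theta)-y(i+n_\theta-n)]/n$. By (A2),

$$\|k\|\le Cn^H,\quad\|\Delta_hk\|\le Ch^H,\quad\|\bar a\|\le Cn^{H-1},\quad\|\Delta_h\bar a\|\le Ch^H/n.\tag{11}$$

For an interval $I$ of $h$ sites starting at $j_0$,

$$\|f1_I\|^2=\sum_{j\ge j_0}[f(j)^2-f(j+h)^2]\le2\|f\|\,\|\Delta_hf\|.\tag{12}$$

Applying this to $k$ and $\bar a$, and using (A1), we get

$$\|k1_I\|^2\le C(n|I|)^H,\qquad|\nabla k(j)|\le CL^{H/2-1}\quad\text{for }|j|\ge L,\ L\le Cn.\tag{13}$$

Call a family of sequences *slow* if $\|f\|\le C$ and $\|\Delta_hf\|\le C(h/\ell)^\beta$ for all $h\ge1$ and some $\beta>0$. By Eq. (12), restriction to an interval or a half-line preserves slowness, with $\beta$ halved. For $n\ge\ell/(2K)$, $|i-i'|\le4m$ and any fixed $c_0>0$, the following functions of $j$ are slow:

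$$n^{-H}k(i-j),\qquad\ell^{-H}[k(i-j)-k(i'-j)],\qquad\ell^{1-H}\nabla k(i-j)\,1_{\{|i-j|\ge c_0\ell\}}.\tag{14}$$

This follows from Eq. (11), except for the contribution of $a$ to the last one. For that contribution, (A1) bounds the norm by $C$, and bounds the norm of $\Delta_h$ by $C(h/\ell)^{1/2}$ when $h\le c_0\ell/2$. Only boundedly many restrictions occur below, so we fix one $\beta=\beta(H)\le1$ that serves for all of them.

Comparing the residue classes modulo an integer $b$ shows that a slow sequence satisfies

$$\|f1_{b\mathbb Z}\|^2=\|f\|^2/b+O((b/\ell)^\beta).\tag{15}$$

Choose $x_0>0$ such that $|\varphi(x)|\le e^{-x^2/4}$ for $|x|\le x_0$. Suppose that a real sequence $(c_j)$, indexed by one or two half-lines, tends to zero and has steps at most $\rho\le x_0/4$. Then

$$\prod_j|\varphi(c_j)|\le\exp\Big(-c\min\Big\{\sum_jc_j^2,\ 1/\rho\Big\}\Big).\tag{16}$$

Indeed, either all $|c_j|\le x_0$, or at least $c/\rho$ terms have modulus in $[x_0/2,x_0]$.

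Below, $\nu_1,\nu_2$ are independent auxiliary random variables with all moments and with characteristic functions supported in $[-1,1]$.

### B. The Gaussian limit

For $u\in[-1,2]$, interpolating $Z$ linearly, set

$$W=n^{-H}Z(0),\qquad U(u)=\ell^{-H}[Z(mu)-Z(0)],\qquad U_t(u)=t^{-H}[\zeta(tu)-\zeta(0)].$$

Let $U_0$ be a copy of $B$ independent of $\zeta(0)$. By Eqs. (10), (11) and Kolmogorov's criterion, the $H/2$-Hölder norm of $U$ has uniformly bounded moments. The same is true of $U_t$. We say that $t\in(0,K]$ is *matched* to $(\ell,n)$ if $|tn-\ell|\le\sqrt\ell$.

**Lemma 1.** *For matched $t$ there is a coupling with $\mathbb E\big(|W-\zeta(0)|+\|U-U_t\|_\infty\big)\le C\ell^{-c}$.*

*Proof.* We first compare covariances. Both $Z(0)$ and $Z(i)-Z(0)$ are combinations of values of $y$ over a range $Cn$, with weights of sum zero and bounded total variation. By (A2) and Riemann summation, the covariances of the two pairs differ by at most $Ct^{-2H}\ell^{-c}$. Likewise $\operatorname{Var}W=C_H+O(n^{-c})$.

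A second bound serves for small $t$. The moving average contributes $O(t^{1-H})$ to $U(u)$ in $L^2$, by Eq. (11). Stationarity gives $\operatorname{Cov}(Z(0),Z(i)-Z(0))=-\frac12\operatorname{Var}(Z(i)-Z(0))$, so $\operatorname{Cov}(W,U(u))=O(t^H)$. The same statements hold for $\zeta$. Hence both covariances are within $C(t^c+\ell^{-c})$ of that of $(\zeta(0),U_0)$. The better of the two bounds is always at most $C\ell^{-c}$. This comparison is valid on any bounded range of $u$.

Now restrict both paths to a mesh of $M$ points, which costs $CM^{-H/2}$. A 1-Lipschitz function of the resulting vector can be approximated within $1/M$ by one whose partial derivatives of orders one to three are at most $CM^2$. By Eq. (12), each $\xi_j$ enters each coordinate with a coefficient of size at most $C\ell^{-H/2}$. Lindeberg's replacement, followed by interpolation between the two Gaussian covariances, therefore costs $CM^5\ell^{-c}$. Take for $M$ a small power of $\ell$ and apply Kantorovich–Rubinstein duality. ∎

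For $0<\delta<1$ and a continuous function $V$, define

$$v_-(V)=\max\Big\{-\min_{[0,1]}V,\ s-\int_0^1V\Big\},\qquad v_+(V)=-\max\Big\{\min_{[-\delta,0]}V,\ \min_{[1,1+\delta]}V\Big\}.\tag{17}$$

The condition $v_-<v\le v_+$ says that $v+V$ is positive on $[0,1]$, has integral larger than $s$ there, and vanishes within distance $\delta$ of each end. It forces $|v|\le\|V\|_\infty$. Both functionals are 1-Lipschitz. Put

$$F_\delta(t,s)=\frac{\sqrt{2\pi C_H}}{t^H\delta^2}\,\mathbb P\big(v_-(U_t)<t^{-H}\zeta(0)\le v_+(U_t)\big),\qquad F_\delta(0,s)=\frac{\mathbb E[v_+(B)-v_-(B)]^+}{\delta^2}.\tag{18}$$

From now on $\psi(u)=u(1-u)$.

**Lemma 2.** *Let $0<t\le K$.*

*(i) $|F_\delta(t,s)-F_\delta(0,s)|\le C\delta^{-2}t^c$.*

*(ii) Let $P,P'$ be the probabilities, in either order, that $(\zeta(0),U_t)$ and $(\zeta(0)+x_1,\,U_t+x_2u+\mu\psi)$ belong to a given Borel set. With $\rho=C(|x|+|\mu|)$, for every $T>0$,*

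$$P'\le e^{\rho T+\rho^2/2}P+e^{-T^2/2}.\tag{19}$$

*Proof.* (i) Only small $t$ needs attention. Regression gives $U_t=U_t^\perp+O(t^H)\zeta(0)$, with $U_t^\perp$ independent of $\zeta(0)$. Outside an event of probability smaller than every power of $t$, replacing $U_t$ by $U_t^\perp$ moves $v_\pm$ by at most $t^{H/2}$. Condition on $U_t^\perp$ and integrate the density of $\zeta(0)$, which equals $(2\pi C_H)^{-1/2}+O(x^2)$. The claim follows, because $U_t^\perp$ is within $O(t^c)$ of $t^{-H}B(t\,\cdot)$ in mean supremum norm.

(ii) The spectral density of $\zeta$ is a constant times

$$|\omega|^{-2H-1}\Big|1-\int_{-\theta}^{1-\theta}e^{-\mathrm i\omega v}dv\Big|^2\ge c|\omega|^{-2H-1}\min(1,\omega^4).$$

For $j=0,1,2$, choose $\phi_j\in C_c^\infty$ equal to $u^j$ on $[-1,2]$, with $\int\phi_j=\int u\phi_j=0$. The squared Cameron–Martin norm of $t^H\phi_j(\cdot/t)$ is at most

$$C\int|\hat\phi_j(\omega)|^2|\omega|^{2H+1}(1+t^4\omega^{-4})\,d\omega\le C.$$

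The required shift is a combination of $\phi_0(\cdot/K)$, $t^H\phi_1(\cdot/t)$ and $t^H\phi_2(\cdot/t)$, so its norm is at most $\rho$. Under the shifted law, the Cameron–Martin density exceeds $e^{\rho T+\rho^2/2}$ with probability at most $e^{-T^2/2}$. The opposite shift gives the other order. ∎

### C. Clusters much shorter than the window

Let $A$ be the set of sequences $z$ such that

$$z(0)\le0,\qquad z(m)\le0,\qquad z(i)>0\ \ (1\le i\le\ell),\qquad\sum_{i=1}^\ell z(i)>s\ell^{1+H}.$$

Put $q_n(\ell,s)=\mathbb P(Z\in A)$ and $w(\ell,s)=\int\mathbb P(v+y\in A)\,dv$. Then $w(\ell,0)$ is the left side of Eq. (8).

**Lemma 3.** *There is an integer $D\ge3$ such that, for all $\ell\ge1$ and $n\ge\ell^D$,*

$$\sqrt{2\pi C_H}\,n^Hq_n(\ell,s)=w(\ell,s)+O(n^{-3/D}),$$

$$\sqrt{2\pi C_H}\,n^H\,\mathbb P(Z(0)\le0<Z(1))=\tfrac12\mathbb E|X_1|+O(n^{-3/D}).$$

*Proof.* Split $Z(0)=Y+Y'$, where $Y$ collects the noise with $|j|\ge\sqrt n$. By Eq. (13), $\operatorname{Var}Y'\le Cn^{3H/2}$.

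Consider the characteristic function of $n^{-H}(Y+n^{-1/8}\nu_1)$. For $|\omega|\le\log n$, Taylor expansion shows that it equals $e^{-C_H\omega^2/2}+O(n^{-c})$. It vanishes for $|\omega|>n^{H+1/8}$. In between, Eqs. (13) and (16) bound it by $\exp(-c\min\{\omega^2,n^{1/8}\})$. By Fourier inversion, this variable has a density uniformly within $O(n^{-c})$ of the centered Gaussian density of variance $C_H$.

Let $y'(i)$ be the part of $y(i)$ due to the noise with $|j|<\sqrt n$, and let $\ell\le n^{(1-H)/4}$. By (A1) and Eq. (11),

$$\|Z(i)-Z(0)-y'(i)\|_{L^2}+\|y(i)-y'(i)\|_{L^2}\le C\ell\,n^{(H-1)/2},\qquad0\le i\le m.$$

Hence, outside an event of probability $O(n^{-\infty})$, all these differences and $n^{-1/8}\nu_1$ are at most $n^{-c}$ in modulus, and $|Y'|+\max_{0\le i\le m}|y'(i)|\le n^{H-c}$.

As in Eq. (17), the set $\{v:v+z\in A\}$ is an interval whose endpoints are 1-Lipschitz in $z$. Condition on the noise with $|j|<\sqrt n$. Up to the exceptional event, $\{Z\in A\}$ then lies between two events which confine $Y+n^{-1/8}\nu_1$ to intervals. These intervals are within $2n^{H-c}$ of zero and have mean length $w(\ell,s)+O(n^{-c})$. This proves the first formula with error $O(\ell^Hn^{-c})$, which suffices for large $D$. The same argument applies to $\{Z(0)\le0<Z(1)\}$, where the mean length is $\mathbb EX_1^+=\frac12\mathbb E|X_1|$. ∎

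### D. Vertical displacement of the ends

In Secs. III D–F, $\ell$ is large, $n\le\ell^D$, and $t$ is matched to $(\ell,n)$. Let $\eta=\ell^{-\epsilon}$, where $\epsilon=\epsilon(H,\kappa)>0$ is sufficiently small. For $x\in\mathbb R^2$ and $\mu\in\mathbb R$, writing $u=i/m$, define

$$g_{x,\mu}(i)=n^Hx_1+\ell^H[x_2u+\mu\psi(u)],\qquad R(x,\mu)=\sqrt{2\pi C_H}\,n^H\ell^{2-H}\,\mathbb P(Z+g_{x,\mu}\in A).$$

The quantity to be found is $R(0,0)$. Let $\bar R(r,\mu)$ be the average of $R(\cdot,\mu)$ over $Q_r=[-r,r]^2$.

**Lemma 4.** *With $\mathcal E=C\eta\,\bar R(4\eta,4\eta)+O(\ell^{-\infty})$,*

$$\bar R(\eta^5,-4\eta)-\mathcal E\le R(0,0)\le\bar R(\eta^5,4\eta)+\mathcal E.$$

*Proof. Step 1: noise far from the ends controls both heights.* Let $f_1,f_2$ be the coefficient sequences of $W$ and $U(1)$, and put $f_\omega=\omega_1f_1+\omega_2f_2$. Define

$$\Omega=\{|j|\ge2m\}\ \text{ if }H\ne\tfrac12,\qquad\Omega=\{|j|\ge c_0m,\ |j-m|\ge c_0m\}\ \text{ if }H=\tfrac12,$$

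with $c_0>0$ small. We claim that

$$\|f_\omega1_\Omega\|\ge c|\omega|.\tag{20}$$

The covariance matrix of $(\zeta(0),U_t(1))$ is continuous and nonsingular for $t\in[0,K]$. Hence $\|f_\omega\|\ge c|\omega|$, by the proof of Lemma 1. For $H=1/2$, Eq. (12) now gives Eq. (20) when $c_0$ is small.

For $H\ne1/2$, suppose that $\|f_\omega1_\Omega\|\to0$ along a sequence with $\ell\to\infty$, $t\to t_0$ and $\omega$ tending to a unit vector. The autocorrelation of $f_\omega$ then tends to zero at all lags larger than $4m$. There are two cases.

* If $t_0>0$, the process $\omega_1\zeta(v)+\omega_2t_0^{-H}[\zeta(v+t_0)-\zeta(v)]$ has a compactly supported covariance, and hence an analytic spectral density. But that density is $|\cdot|^{-2H-1}$ times a nonzero analytic function, and $2H+1$ is not an integer.
* If $t_0=0$, Eq. (13) gives $\|f_11_{\Omega^c}\|\to0$. Thus $\langle f_\omega,f_1\rangle\to0$, which forces $\omega_1\to0$. It follows that $B(1)$ and $B(6)-B(5)$ are uncorrelated, which is false for $H\ne1/2$.

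Both cases are impossible, so Eq. (20) holds.

*Step 2: a sparse part of this noise smooths the heights.* Let $b=\lceil\eta^{-4}\rceil$, $J=\Omega\cap b\mathbb Z$ and $Y(i)=\sum_{j\in J}k(i-j)\xi_j$. Set

$$G=\big(n^{-H}Y(0),\ \ell^{-H}[Y(m)-Y(0)]\big)+\eta^2\ell^{H-1}\big(n^{-H}\nu_1,\ \ell^{-H}\nu_2\big).$$

By Eqs. (15) and (20), $\|f_\omega1_J\|^2$ is comparable to $|\omega|^2/b$. In particular, $|G|\le\eta$ is overwhelming.

The characteristic function of $G$ is supported in the rectangle $n^{-H}|\omega_1|,\ \ell^{-H}|\omega_2|\le\eta^{-2}\ell^{1-H}$, whose size is polynomial in $\ell$. On this rectangle its modulus is at most

$$\exp\big(-c\min\{|\omega|^2/b,\ \ell^{H/4}\}\big).$$

For $H\ne1/2$ this is Eq. (16): by Eq. (13), the steps of $f_\omega$ along each half of $J$ are at most $Cb\eta^{-2}\ell^{-H/2}\le\ell^{-H/4}$. For $H=1/2$ it follows from the bound $|\varphi(x)|\le e^{-c\min(x^2,1)}$ given by Cramér's condition, together with $\|f_\omega\|_\infty^2\le C|\omega|^2\ell^{-H}$. By Fourier inversion, $G$ has a density with Lipschitz constant at most $Cb^{3/2}\le C\eta^{-6}$.

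*Step 3: a parabola dominates the rest of $Y$.* We have

$$\|Y(i)-(1-u)Y(0)-uY(m)\|_{L^2}\le C\eta^2\ell^H\psi(u),\qquad0\le i\le m.$$

Indeed, Eq. (15) and the second sequence in Eq. (14) give $\|Y(i)-Y(0)\|_{L^2}\le C\eta^2\ell^H$. This suffices away from the ends. Within $c_0m/2$ of an end, the third sequence gives $\|\nabla Y(i)\|_{L^2}\le C\eta^2\ell^{H-1}$, and we sum these gradients from that end.

Write $z\preceq z'$ if $z'\le z$ at $0$ and $m$, and $z'\ge z$ on $\{1,\dots,\ell\}$. The set $A$ is increasing for this order. Let $e=(\eta\ell^Hn^{-H}/(4m),\,0)$. Since $\psi(i/m)\ge1/(2m)$ for $1\le i\le\ell$, the last display and Eq. (10) show that

$$g_{G+e,-2\eta}\preceq Y\preceq g_{G-e,2\eta}$$

is overwhelming. The constant $g_{e,0}$ absorbs the terms in $\nu_1,\nu_2$ at the two ends.

Define $R^\circ$ in the same way as $R$, with $Z$ replaced by $Z-Y$. This process is independent of $G$. Up to $O(\ell^{-\infty})$, we obtain

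$$\mathbb ER^\circ(x+G+e,\mu-2\eta)\le R(x,\mu)\le\mathbb ER^\circ(x+G-e,\mu+2\eta).\tag{21}$$

*Step 4: comparison.* For $x\in Q_{\eta^5}$, Eq. (21) and Step 2 give, again up to $O(\ell^{-\infty})$,

$$R(0,0)-R(x,4\eta)\le\mathbb ER^\circ(G-e,2\eta)-\mathbb ER^\circ(G+x+e,2\eta)\le\frac C\eta\int_{Q_{2\eta}}R^\circ(x',2\eta)\,dx'.$$

The same bound holds for $R(x,-4\eta)-R(0,0)$, because $R^\circ$ increases with $\mu$. Finally, integrate the left inequality of Eq. (21), with $\mu=4\eta$, over $x\in Q_{4\eta}$. This bounds the last integral by $C\eta^2\bar R(4\eta,4\eta)+O(\ell^{-\infty})$. Averaging over $x\in Q_{\eta^5}$ completes the proof. ∎

### E. Horizontal displacement of the ends

Let $1/m\le\delta\le1/100$, $d=\lceil\delta m\rceil$ and $0\le h,h'<d$. Let $A^{h,h'}$ be the set of sequences that are nonpositive at $-h$ and $m+h'$, positive in between, and satisfy $\sum_{i=1}^\ell z(i)>s\ell^{1+H}$. These $d^2$ sets are disjoint. Their union is denoted by $A^*$.

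We delete $h+h'$ noise variables from the middle of the cluster, by setting

$$\hat\xi_j=\xi_{j-h}\ \ (j\le m/2),\qquad\hat\xi_j=\xi_{j+h'}\ \ (j>m/2),\qquad\hat Z(i)=\sum_jk(i-j)\hat\xi_j.$$

The process $\hat Z$ has the same law as $Z$.

**Lemma 5.** *There are a constant $C_1$ and a random variable $\Theta$, with moments bounded uniformly in $\ell$ and $n$, for which the following holds. Given $x$, $\mu$ and $\lambda>0$, put $\hat z=\hat Z+g_{x,\mu}$ and $z=Z+g_{x',\mu\pm\lambda}$, where $x'$ is determined by*

$$z(-h)=\hat z(0),\qquad z(m+h')=\hat z(m).$$

*Then $x\mapsto x'$ is an affine bijection with Jacobian $m/(m+h+h')$. Suppose that*

$$\lambda\ge C_1\rho,\qquad\rho=\Theta\delta^{\beta/2}+\delta\big(\min\{|x|,|x'|\}+|\mu|+\lambda\big).\tag{22}$$

*Then $|x-x'|\le\lambda$. With the sign $+$, $\hat z\in A$ implies $z\in A^{h,h'}$. With the sign $-$, $z\in A^{h,h'}$ implies $\hat z\in A$.*

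*Proof.* Consider the following linear forms in the noise:

$$\begin{aligned}
&n^{-H}[\hat Z(0)-Z(-h)],\\
&\ell^{-H}[\hat Z(i)-\hat Z(0)-Z(i')+Z(-h)]&&(0\le i,i'\le2m),\\
&\ell^{1-H}[\nabla\hat Z(i)-\nabla Z(i-h)]&&(0\le i\le m/4),\\
&\ell^{1-H}[\nabla\hat Z(i)-\nabla Z(i+h')]&&(3m/4\le i\le m).
\end{aligned}$$

In the third form the nearby noise cancels, leaving $\ell^{1-H}\sum_{j>m/2}\nabla k(i-j)(\xi_{j+h'}-\xi_{j-h})$. The fourth is similar. All coefficient sequences are therefore sums of translates of the sequences (14), restricted to half-lines.

By Eq. (10), the four forms are $\beta$-Hölder in every $L^p$ as functions of $(i,i',h,h')/m$. Let $\Theta$ be a suitable multiple of their largest $\beta/2$-Hölder constant for $0\le h,h'\le m/100$. Kolmogorov's criterion bounds its moments. All four forms vanish when $h=h'=0$ and $i=i'$. They are thus bounded by $\Theta\delta^{\beta/2}$ when $h,h',|i-i'|<d$.

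The two equations for $x'$ are triangular. Their difference determines $x_2'(m+h+h')/m$, and the first then determines $x_1'$. This gives the Jacobian, and the bounds on the first two forms give $|x'-x|\le C\rho$. Consequently,

$$\begin{aligned}
z(i)-\hat z(i)&=\ell^H[\pm\lambda\psi(u)+O(\rho)]&&(0\le i\le m),\\
\nabla z(i-h)-\nabla\hat z(i)&=\ell^Hm^{-1}[\pm\lambda(1-2u)+O(\rho)]&&(0\le i\le m/4),\\
\nabla z(i+h')-\nabla\hat z(i)&=\ell^Hm^{-1}[\pm\lambda(1-2u)+O(\rho)]&&(3m/4\le i\le m).
\end{aligned}$$

Take the sign $+$ and $C_1$ large. The values agree at the ends, so summing the gradients gives $z(i-h)\ge\hat z(i)$ for $0\le i\le m/4$, and $z(i+h')\ge\hat z(i)$ for $3m/4\le i\le m$. The first line gives $z\ge\hat z$ on $[m/5,4m/5]$, and also $\sum_1^\ell z\ge\sum_1^\ell\hat z$. These ranges cover both clusters, which proves the implication. With the sign $-$, all the inequalities are reversed. ∎

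### F. The averaged probability

Put $\alpha=14\epsilon/\beta$.

**Lemma 6.** *Fix $r_0$. Let $\eta^5\le r\le r_0$, $|\mu|\le r_0$ and $\ell^{-2\alpha}\le\delta\le\ell^{-\alpha}$. With $\Lambda=C(r+|\mu|+\eta)(\log\ell)^{2/3}$,*

$$e^{-\Lambda}F_\delta(t,s)-C\eta\le\bar R(r,\mu)\le e^{\Lambda}F_\delta(t,s)+C\eta.$$

*Proof.* Take $\lambda=\eta^6$. Since $\delta^{\beta/2}\le\eta^7$, condition (22) holds on the overwhelming event $\Theta\le\eta^{-1/2}$, whenever $x$ or $x'$ lies in $Q_{r_0}$. Choose functions $\chi_\pm$ with Lipschitz constant $C/\lambda$ such that

$$1_{Q_{r-2\lambda}}\le\chi_-\le1_{Q_{r-\lambda}},\qquad1_{Q_{r+\lambda}}\le\chi_+\le1_{Q_{r+2\lambda}},$$

and set

$$I_\pm=(n/\ell)^H\int\chi_\pm(x)\,\mathbb P(Z+g_{x,\mu\pm\lambda}\in A^*)\,dx.$$

Apply Lemma 5, change variables from $x$ to $x'$, and sum over $h,h'$. Up to $O(\ell^{-\infty})$, this gives

$$I_-\le d^2(n/\ell)^H\int_{Q_r}\mathbb P(Z+g_{x,\mu}\in A)\,dx\le(1+2\delta)I_+.\tag{23}$$

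Now $\ell^{-H}(Z+g_{x,\mu\pm\lambda})=v+V$, where $v=(n/\ell)^H(W+x_1)$ and $V=U+x_2u+(\mu\pm\lambda)\psi$. Hence

$$I_\pm=\mathbb E\iint\chi_\pm\big((\ell/n)^Hv-W,\,x_2\big)\,1_{\{v_-^*<v\le v_+^*\}}\,dv\,dx_2,$$

where $v_\pm^*$ are the lattice versions of $v_\pm(V)$. They differ from $v_\pm(V)$ by at most $C\ell^{-H/2}$ times the Hölder norm of $V$. Moreover, $|v|\le\|V\|_\infty$ on the domain of integration.

By Lemma 1 and the Cauchy–Schwarz inequality, we may replace $(W,U,\ell/n,v_\pm^*)$ by $(\zeta(0),U_t,t,v_\pm)$ at a cost $C\lambda^{-1}\ell^{-c}$, where $c$ does not depend on $\epsilon$. With $V_t=U_t+x_2u+(\mu\pm\lambda)\psi$, the resulting integral is

$$t^{-H}\int\chi_\pm(x)\,\mathbb P\big(v_-(V_t)<t^{-H}(\zeta(0)+x_1)\le v_+(V_t)\big)\,dx.$$

Remove the shift by Eq. (19) with $T=(\log\ell)^{2/3}$, for which $e^{-T^2/2}=O(\ell^{-\infty})$. We have $\int\chi_\pm=4r^2(1+O(\eta))$ and $d^2=\delta^2\ell^2(1+O(\eta))$. Substitution in Eq. (23) gives the claim, provided $\epsilon$ is so small that $r^{-2}\delta^{-2}\lambda^{-1}\ell^{-c}\le\eta$. ∎

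### G. Proof of the Theorem and of Corollary 1

*Existence of $F$.* Lemmas 4 and 6 give

$$|R(0,0)-F_\delta(t,s)|\le C\ell^{-\epsilon/2}\,(1+F_\delta(t,s)),\qquad\ell^{-2\alpha}\le\delta\le\ell^{-\alpha}.\tag{24}$$

Here $R(0,0)$ does not depend on $\delta$, and $F_\delta$ does not depend on $\ell$. Given $t\in[1/\ell,K]$, take $n=\lceil\ell/t\rceil$. Then Eq. (24) shows that $\log(1+F_\delta(t,s))$ varies by at most $C\ell^{-c}$ as $\delta$ runs over $[\ell^{-2\alpha},\ell^{-\alpha}]$. For small $\epsilon$, Lemma 2(i) extends this to $0\le t<1/\ell$. It also shows that $F_\delta$ is bounded for each fixed $\delta$.

Summing over $\ell=2^j$, we find that $F_\delta$ has a bounded limit $F$ on $[0,K]\times[0,\infty)$ as $\delta\to0$. Moreover,

$$|F_\delta(t,s)-F(t,s)|\le C\delta^c,\qquad|F(t,s)-F(0,s)|\le Ct^c.\tag{25}$$

The second bound follows from the first and Lemma 2(i), with $\delta$ a small power of $t$. By Eq. (18), $F$ depends only on $H$ and $\theta$.

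*The local law.* Eq. (24) now reads

$$\sqrt{2\pi C_H}\,n^H\ell^{2-H}q_n(\ell,s)=F(t,s)+O(\ell^{-\gamma})\tag{26}$$

for matched $t$ and $n\le\ell^D$. Take $n=\ell^D$ and apply Lemma 3 and Eq. (25). After decreasing $\gamma$ if necessary, this yields

$$\ell^{2-H}w(\ell,s)=F(0,s)+O(\ell^{-\gamma}).$$

Lemma 3 then extends Eq. (26) to all $n>\ell^D$.

Negative clusters are the positive clusters of $-y$, which also satisfies (A1)–(A3). By Lemma 3, the total number of clusters per site is $\mathbb E|X_1|\,(2\pi C_H)^{-1/2}n^{-H}(1+O(n^{-c}))$. Dividing by this rate proves Eq. (6).

*Continuity.* For large $\ell$, a whole neighborhood of a given $t>0$ is matched to the same pair $(\ell,n)$. Eqs. (25) and (26) therefore give continuity in $t$, uniformly in $s$. Each $F_\delta$ is continuous in $s$: for $t>0$ because $\int_0^t\zeta$ has no atoms, and for $t=0$ by Eq. (17). The uniform limit $F$ inherits this property.

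*The formulas (7).* Inclusion–exclusion and stationarity give

$$F_\delta(t,0)=\sqrt{2\pi C_H}\;\frac{\Psi(t)-2\Psi(t+\delta t)+\Psi(t+2\delta t)}{t^H\delta^2},\qquad F_\delta(0,0)=M_H\,\frac{2(1+\delta)^H-1-(1+2\delta)^H}{\delta^2}.$$

The second expression tends to $H(1-H)M_H$, which gives $F(0)$ and Corollary 1. The first tends to $\sqrt{2\pi C_H}\,t^{2-H}\Psi''$ in the sense of distributions. Since its limit $F$ is continuous and nonnegative, the monotone function $\Psi$ is $C^2$ and convex.

We have $\Psi(0+)=1/2$, and $\Psi(\infty)=0$ by ergodicity. Convexity gives $t|\Psi'(t)|\le2[\Psi(t/2)-\Psi(t)]$, which vanishes at both ends. Hence $\int_0^\infty t\Psi''(t)\,dt=1/2$, which is the sum rule.

*Positivity.* Fix $t>0$, and take $s=0$ and $n=\lceil\ell/t\rceil$. In Lemma 5 use a fixed $\delta\le\min\{1/100,1/(4C_1)\}$. For a constant $\mu'$, let $x^*=(\mu't^H\frac\delta2(1+\frac\delta2),0)$. For $x'\in x^*+Q_1$ and large $\ell$,

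$$\ell^{-H}g_{x',\mu'}=\mu'\,(u+\delta/2)(1+\delta/2-u)+O(1)\quad\text{on }[-1,2],$$

where the $O(1)$ bound does not depend on $\mu'$. The variable $\ell^{-H}\max_{[-m,2m]}|Z|$ is tight. We can thus fix $\mu'$ so large that, with probability at least $3/4$, $Z+g_{x',\mu'}\in A^*$ for all these $x'$.

Next fix $\lambda$ so large that, with $\mu=\mu'+\lambda$, condition (22) holds for all these $x'$ with probability at least $3/4$. Put $r=|x^*|+1+\lambda$. Lemma 5 with the sign $-$ gives

$$d^2\int_{Q_r}\mathbb P(Z+g_{x,\mu}\in A)\,dx\ge2.$$

Thus $\bar R(r,\mu)\ge c$. Lemma 6, now applied with $\delta=\ell^{-\alpha}$, and Eq. (25) give

$$F(t)\ge c\exp\big(-C(\log\ell)^{2/3}\big)-C\ell^{-c}.$$

The right side is positive for large $\ell$. ∎

### H. Proof of Corollary 2

A sequence in $A$ oscillates by more than $s\ell^H$ on $[0,m]$. Hence, for every $p$,

$$q_n(\ell,s)\le C_ps^{-p},\qquad w(\ell,s)\le C_p\ell^Hs^{-p}.\tag{27}$$

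For large $s$, choose $\ell$ to be a large fixed power of $s$, rounded up, and apply Eqs. (25)–(27) at $\max(t,1/\ell)$. This gives $F(t,s)\le C\min(1,1/s)$ for $0\le t\le1$.

Write $S_0=L^{1+H}$. The required fraction is $\sum_\ell P_n(\ell,(L/\ell)^{1+H})$. We split the sum into three parts.

* For $\ell>n$, the contribution is at most $Cn^{H-1}=o(L^{H-1})$, because the mean duration is $O(n^H)$.
* For $\ell<L^{1-\gamma/2}$, each term is $O(L^{-3})$. This follows from Eq. (27), directly if $n\le L^D$ and through Lemma 3 otherwise.
* In the remaining range Eq. (6) applies, and its errors sum to $o(L^{H-1})$.

The main terms form a Riemann sum in $u=\ell/L$, dominated by $Cu^{H-2}\min(1,u^{1+H})$. This gives Eq. (9). The constant $\Gamma_H$ is positive because $F$ is continuous and $F(0,0)>0$. ∎

## IV. RESULTS AND DISCUSSION

For sampled fractional Brownian motion, $\mathbb E|X_1|=\sqrt{2/\pi}$, and the Theorem gives

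$$P_n(\ell)\sim\sqrt{2\pi}\,H(1-H)M_H\;\ell^{-(2-H)},\qquad1\ll\ell\ll n.\tag{28}$$

The reference point $\theta$ affects neither this prefactor nor $\Gamma_H$. At leading order it matters only for durations comparable to $n$. There the sum rule in Eq. (7) ties $F$ to the constant of Ref. [2]: the integral equals $\frac12\sqrt{\pi/(H+1)}$ for $\theta=0$ or $1$, and it is smallest for $\theta=1/2$.

Eq. (28) also governs the intervals between zero crossings of a long sampled fractional Brownian path. The covariance of $y(i)$ with each of the next $\ell+1$ increments is $o(i^H)$, so its conditional density becomes flat as $i\to\infty$. An upward crossing at time $i$ is therefore followed by exactly $\ell$ positive values with limiting probability $w(\ell,0)/\mathbb EX_1^+$. Corollary 1 thus proves the Ding–Yang law [7] for these intervals.

The constant can be checked for independent Gaussian steps. Kac's formula for the expected maximum [15] gives

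$$w(\ell,0)=(2\pi)^{-1/2}\big[\ell^{-1/2}-(\ell+1)^{-1/2}\big],$$

which agrees with Eq. (8), since $M_{1/2}=\sqrt{2/\pi}$.

Some condition on the noise is necessary at $H=1/2$. For the simple random walk, $w(\ell,0)=0$ at every even $\ell$. Lemma 3 does not use Cramér's condition, so both Eq. (6) and Eq. (8) fail for this walk. For $H\ne1/2$ no such obstruction occurs, because noise far outside the cluster moves its two ends by different amounts, as Eq. (20) shows.

Since $F>0$, one may take logarithms in Eq. (6). For $1\ll\ell\le Kn$,

$$-\log P_n(\ell)=(2-H)\log\ell-\log F(\ell/n)+\log\frac{\mathbb E|X_1|}2+O(\ell^{-\gamma}).$$

This justifies splitting the cluster entropy [5,6] into a logarithmic term and a function of $\ell/n$. The law of the noise and the short-range correlations enter only through the additive constant.

## V. CONCLUSIONS

For linear series satisfying (A1)–(A3), we have proved the scaling law of the DMA clusters at each large duration up to any fixed multiple of the window. The scaling function is universal and positive, and the error is polynomially small. The first-return law and the tail of the areas follow from the same estimate.

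The regime $\ell/n\to\infty$ and the non-cumulative form of the area law are not treated here. Neither are midpoint-displacement surrogates, whose increments are in general not stationary.
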